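\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Sharp loss of using few dividend barriers under spectrally positive Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much can be lost in De Finetti's dividend problem with compulsory capital injection when the regimes must share at most $k$ dividend barriers. The surplus is a spectrally positive Markov additive process with finitely many regimes, finite means and a possibly random initial regime. The cost of a strategy is its shortfall from the value available when injections carry no surcharge. Over all models whose optimal barriers lie in $[\lb,\ub]$, the worst ratio of the best $k$-barrier cost to the optimal cost is exactly the premium rate $c$ at which $k-1+ct-\Pi_t$, with $\Pi$ a unit-rate Poisson process, has ruin probability $\lb/\ub$. The worst absolute loss over these models is also found in closed form. With $n\geq2$ regimes and no restriction on the optimal barriers, $k\leq n$ levels always secure the fraction $(k-1)/(n-1)$ of the optimal gain over paying no dividends, and no larger fraction can be guaranteed. All three bounds are approached by stationary Markov-modulated Brownian models.
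\end{abstract}

\section{Introduction}

In the bail-out version of De Finetti's problem, shareholders receive dividends and must cover every deficit at a price $\phi>1$ per unit. For a spectrally one-sided L\'evy surplus, it is optimal to reflect the surplus at $0$ and at a single dividend barrier; see \citet{APP07} and \citet{BKY13}. Under regime switching, the barrier depends on the regime. \citet{JP12} developed a fixed point method for the Brownian problem without injections, and \citet{NPY20} treated the spectrally negative bail-out problem with bounded dividend rates. \citet{WYY22} proved that a double barrier strategy with one barrier $b_i^*$ for each regime $i$ is optimal under spectrally positive Markov additive models. Later, \citet{MNPY24} allowed jumps in both directions. \citet{Noba26} allowed a general modulating process, with dividends paid at renewal times, and used this setting to approximate continuous payments.

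These theorems prescribe as many barriers as there are regimes. A calibrated model may have many regimes, whereas a company is likely to announce only a few capital targets. Indeed, a barrier common to all regimes is a standard object in risk theory; see \citet{LL07}, and \citet{CL09} for both common and regime-dependent barriers. It is therefore natural to ask how far the strategy of \citet{WYY22} can be simplified. We are not aware of an earlier worst-case bound, upper or lower, for bail-out strategies with a limited number of barrier levels.

We give two exact answers for spectrally positive models with finitely many regimes, finite means and an arbitrary initial law. Theorem \ref{thm:range} fixes an interval $[\lb,\ub]$ containing the optimal barriers and allows any number of regimes. The worst loss from using $k=1,2,3,\dots$ levels is then $\ub-\lb$ times
\[
1,\quad \frac1e,\quad \frac1{e^2-e},\quad\dots,
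\]
a sequence asymptotic to $1/(2k)$. The worst cost ratio is obtained by inverting the classical ruin probability for unit claims. Neither quantity depends on $\phi$. Theorem \ref{thm:number} instead fixes the number $n$ of regimes. It shows that $k$ levels guarantee exactly the fraction $(k-1)/(n-1)$ of the optimal gain over paying no dividends. In particular, with only two Brownian regimes, the best constant barrier can lose almost the whole value of the company. The lower bounds use Markov-modulated Brownian motions, so they apply to every larger class of models as well. The upper bounds are proved here for the spectrally positive class only.

Our starting point is the scale function formula of \citet{WYY22}. We derive from it an identity for the loss caused by raising barriers, and an inequality that bounds the average optimal barrier by the optimal cost. Brownian examples show that the resulting estimates are sharp and that lowering a barrier can be arbitrarily expensive. The worst case thus reduces to rounding a distribution upwards to $k$ points. For a given distribution this is an assortment problem in the sense of \citet{Pen08}, and we solve its minimax version for every $k$. The case of absolute loss with $k=2$ is equivalent to the pricing problem of \citet{BS08}, where the constant $1/e$ appears. Averaging over shifts of a grid is familiar from lot sizing, as in \citet{TB01}, and our lower bound for rounding adapts the classical field-of-extremals argument. Here the optimal grid is spaced according to the scale function of a Poisson process with drift.

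Section \ref{sec:model} states the two main theorems and collects the known results that we use. Section \ref{sec:aux} solves the auxiliary rounding problem. Section \ref{sec:loss} connects it to the dividend problem, constructs the examples and proves the main theorems.

\section{Problem Formulation with a Limited Number of Barriers}\label{sec:model}

\subsection{Problem Formulation}

Let $Y$ be a Markov chain on a finite set $\cE$, with initial law $\pi$, generator $Q$ and transition rates $\lambda_{ij}$. We assume $\lambda_i:=\sum_{j\neq i}\lambda_{ij}>0$. The process $X$ starts from $x\geq0$. In regime $i$ it moves as a spectrally positive L\'evy process $X^i$ with non-monotone paths and finite mean. At a switch from $i$ to $j$ it jumps by an independent copy of an integrable random variable $J_{ij}\leq0$. The chain, the L\'evy processes and these jumps are independent. The discount rate in regime $i$ is $\delta_i>0$, and $A_t:=\int_0^t\delta_{Y_s}\dd s$. We fix $\phi>1$ and call the collection of all other data, including $x$ and $\pi$, a \emph{model}.

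A strategy is a pair $(D,R)$ of non-decreasing, right-continuous, adapted processes with $D_{0-}=R_{0-}=0$, such that $U:=X-D+R\geq0$ and $\int e^{-A_t}\dd R_t<\infty$ almost surely. The optimal value is
\begin{equation}\label{value}
V:=\sup_{D,R}\E\bigg[\int_{[0,\infty)}e^{-A_t}\dd D_t-\phi\int_{[0,\infty)}e^{-A_t}\dd R_t\bigg].
\end{equation}
For $\bb\in(0,\infty]^{\cE}$, the double barrier strategy $(D^{\bb},R^{\bb})$ keeps its surplus $U^{\bb}_t$ in $[0,b_{Y_t}]$, pays dividends only at the upper end and injects capital only at $0$. Its value is denoted by $V_{\bb}$. When all barriers are infinite, no dividends are paid, and we write $U^\infty$ and $V_\infty$. We study
\[
V^{[k]}:=\sup\big\{V_{\bb}:\ \bb\in(0,\infty]^{\cE}\text{ takes at most $k$ distinct values}\big\}.
\]
Both the levels and their assignment to regimes may depend on the model.

Let $N:=\E\int_0^\infty e^{-A_t}X_t\dd A_t$ be the initial surplus plus the expected discounted cash flow. This is the value when injections carry no surcharge. Integration by parts gives
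\begin{equation}\label{cost}
N-V_{\bb}=\E\bigg[\int_0^\infty e^{-A_t}U^{\bb}_t\dd A_t+(\phi-1)\int_{[0,\infty)}e^{-A_t}\dd R^{\bb}_t\bigg].
\end{equation}
We call this the \emph{cost} of $\bb$. It consists of the interest forgone on the surplus and the surcharge on injections.

For $c\geq1$, set $S_c(s):=0$ for $s<0$ and
\begin{equation}\label{S}
S_c(s):=\sum_{j=0}^{\lfloor s\rfloor}\frac{(j-s)^j}{c^{j+1}\,j!}\,e^{(s-j)/c},\qquad s\geq0.
\end{equation}
With $\Pi$ a Poisson process of rate one, let
\[
\Psi_c(s):=\mathrm{P}\big(s+ct-\Pi_t<0\text{ for some }t\geq0\big).
\]
Finally, call a model \emph{Brownian} if each $X^i$ is a Brownian motion with drift, $J_{ij}\equiv0$, $\delta_i\equiv1$, $x=0$, and $Y$ is irreducible and stationary.

Let $\bb^*$ be the optimal barrier vector recalled in Proposition \ref{prop:known}. Our main results are the following two theorems, which are proved in Section \ref{sec:loss}.

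\begin{thm}\label{thm:range}
Let $k\geq1$ and $0<\lb<\ub<\infty$. Let $\mathcal M$ be the class of models, with any finite number of regimes, in which every $b_i^*$ belongs to $[\lb,\ub]$. For every $c\geq1$,
\begin{equation}\label{main}
\sup_{\mathcal M}\Big\{(N-V^{[k]})-c\,(N-V)\Big\}=\frac{\ub-\lb}{S_c(k-1)}-(c-1)\ub.
\end{equation}
In particular,
\begin{equation}\label{two}
\sup_{\mathcal M}\big(V-V^{[k]}\big)=\frac{\ub-\lb}{S_1(k-1)},
\qquad
\sup_{\mathcal M}\frac{N-V^{[k]}}{N-V}=c_k,
\end{equation}
where $c_k$ is the unique $c>1$ with $\Psi_c(k-1)=\lb/\ub$. All three suprema are unchanged if only Brownian models in $\mathcal M$ are allowed.
\end{thm}

\begin{thm}\label{thm:number}
Let $n\geq2$. In every model with $n$ regimes,
\begin{equation}\label{fraction}
V^{[k]}-V_\infty\geq\frac{k-1}{n-1}\,(V-V_\infty),\qquad k=1,\dots,n.
\end{equation}
Moreover, there is a sequence of Brownian models with $n$ regimes and positive drifts along which
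\[
V\to1,\qquad V_\infty\to0,\qquad V^{[k]}\to\frac{k-1}{n-1}\quad\text{for all }k=1,\dots,n.
\]
\end{thm}

\begin{rem}
Put $\rho:=\ub/\lb$. For $\rho=10$ we have $c_1=10$, $c_2\approx2.55$ and $c_3\approx1.70$. If $c=(e^\theta-1)/\theta$, the Lundberg martingale gives $e^{-\theta(s+1)}\leq\Psi_c(s)\leq e^{-\theta s}$, because the deficit at ruin is at most one. Hence, for fixed $\rho$,
\[
c_k=1+\frac{\log\rho}{2k}+O(k^{-2}).
\]
The number of levels needed to guarantee the cost ratio $1+\varepsilon$ on $\mathcal M$ is therefore asymptotic to $(\log\rho)/(2\varepsilon)$ as $\varepsilon\downarrow0$. Also, by \eqref{renewal} below, $S_1$ is the renewal function of the uniform law on $[0,1]$, so $S_1(k-1)\sim2k$.
\end{rem}

\subsection{Some preliminaries on scale functions and optimal barriers}

Put $q_i:=\delta_i+\lambda_i$. Let $W_i$ be the $q_i$-scale function of $X^i$. It vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi_i(\theta)-q_i)$, where $\psi_i(\theta):=\log\E[e^{-\theta X^i_1}]$ and $X^i_0=0$. Let $Z_i(y):=1+q_i\int_0^yW_i(r)\dd r$.

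For $b\in(0,\infty)$, let $\E^{i,b}_x$ refer to $X^i$ started at $x$ and reflected at $0$ and $b$. For a locally bounded payoff $\omega$, define
\[
v_{i,b}^{\omega}(x):=\E^{i,b}_x\bigg[\int_{[0,\infty)}e^{-q_it}(\dd D_t-\phi\,\dd R_t)+\lambda_i\int_0^\infty e^{-q_it}\omega(U_t)\dd t\bigg].
\]
We write $V(x,i)$ and $V_{\bb}(x,i)$ for the values from the initial state $(x,i)$, extended linearly with slope $\phi$ to $x<0$. For such a function $f$, put
\[
\widehat f(x,i):=\sum_{j\neq i}\frac{\lambda_{ij}}{\lambda_i}\,\E f(x+J_{ij},j).
\]

\begin{prop}[\citealp{WYY22}]\label{prop:known}
\begin{enumerate}
\item[(a)] If $\omega$ is Lipschitz and $h:=q_i-\lambda_i\omega'$, then for $x\geq0$,
\begin{align}
v^\omega_{i,b}(x)={}&x+\frac{\E X^i_1+\lambda_i\omega(0)}{q_i}-\frac1{q_i}\int_0^bh(y)Z_i(y-x)\dd y\notag\\
&+\frac{Z_i(b-x)}{q_iW_i(b)}\bigg[1-\phi+\int_0^bh(y)W_i(y)\dd y\bigg].\label{formula}
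\end{align}
\item[(b)] For $\bb\in(0,\infty)^{\cE}$, the function $V_{\bb}(x,i)-x$ is bounded on $x\geq0$, and $V_{\bb}(\cdot,i)=v^\omega_{i,b_i}$ with $\omega=\widehat{V_{\bb}}(\cdot,i)$.
\item[(c)] The functions $V(\cdot,i)$ and $\omega_i:=\widehat V(\cdot,i)$ are concave with slopes in $[1,\phi]$. With $h_i:=q_i-\lambda_i\omega_i'$ (right derivative), the equation
\begin{equation}\label{root}
\int_0^{b}h_i(y)W_i(y)\dd y=\phi-1
\end{equation}
has a unique root $b_i^*\in(0,\infty)$, and $V=V_{\bb^*}$ for every initial state.
\end{enumerate}
\end{prop}

Part (a) is Proposition 3.1 of that paper with the terms rearranged. It is stated there for concave payoffs, but its proof is an integration by parts against the resolvent in \citet[Theorem 1]{Pis03} and applies to every Lipschitz payoff. Part (b) is their Lemma 4.2 and its proof. Part (c) follows from their Lemmas 3.2, 3.3 and 4.5 and the proof of their Theorem 2.1.

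The function $S_c$ has Laplace transform $1/(c\theta+e^{-\theta}-1)$, so it is the $0$-scale function of the spectrally positive process $\Pi_t-ct$. The sum \eqref{S} goes back to Erlang's formula for the M/D/1 queue. As a scale function, $S_c$ is continuous and strictly increasing on $[0,\infty)$, and
\begin{equation}\label{ruin}
\Psi_c(s)=1-(c-1)S_c(s),\qquad c>1,\ s\geq0;
\end{equation}
see \citet[Chapter 8]{Kyp14}. The Laplace transform also gives
\begin{equation}\label{renewal}
cS_c(s)=1+\int_{s-1}^sS_c(r)\dd r,\qquad s\geq0.
\end{equation}
In particular, $S_c(0)=1/c$, and $cS_c'(s)=S_c(s)-S_c(s-1)$ for $s>0$, $s\neq1$.

\section{Auxiliary Rounding Problem with a Fixed Top Level}\label{sec:aux}

Fix $k\geq1$, $c\geq1$ and $\lb<\ub$. A \emph{menu} is a set $L\subset[\lb,\ub]$ that contains $\ub$ and has at most $k$ points. For $y\in[\lb,\ub]$, let $\lceil y\rceil_L:=\min\{l\in L:l\geq y\}$. For a probability measure $\nu$ on $[\lb,\ub]$, define
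\[
\Lambda_k(\nu):=\inf_{L}\int\lceil y\rceil_L\,\nu(\dd y).
\]
Our aim is to maximize $\Lambda_k(\nu)-c\int y\,\nu(\dd y)$ over $\nu$. We first construct a family of menus that does well on average at every point. We then find a measure for which every menu of the family is optimal.

Throughout this section, write
\[
m:=k-1,\qquad S:=S_c,\qquad a:=\frac{\ub-\lb}{S(m)},\qquad \kappa:=a-(c-1)\ub.
\]
The function $y(s):=\ub-aS(s)$ equals $\ub$ on $[-1,0)$ and maps $[0,m]$ decreasingly onto $[\lb,y(0)]$. For $u\in(0,1)$, consider the menu
\[
L_u:=\{y(u+j-1):\ j=0,1,\dots,m\}.
\]

\begin{lem}\label{lem:average}
For all $y\in[\lb,\ub]$,
\[
\int_0^1\lceil y\rceil_{L_u}\dd u\leq cy+\kappa,
\]
with equality when $y\leq y(0)$.
\end{lem}

\begin{proof}
Let $s\in[0,m]$. Then $\lceil y(s)\rceil_{L_u}=y(r)$, where $r$ is the unique point of $u+\mathbb Z$ in $(s-1,s]$. By \eqref{renewal},
\[
\int_0^1\lceil y(s)\rceil_{L_u}\dd u=\int_{s-1}^sy(r)\dd r=\ub-a\big(cS(s)-1\big)=cy(s)+\kappa.
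\]
For $y>y(0)$, we have $\lceil y\rceil_{L_u}=\ub=cy(0)+\kappa\leq cy+\kappa$.
\end{proof}

The next lemma will allow us to compare $L_u$ with an arbitrary menu.

\begin{lem}\label{lem:field}
Let $m\geq1$ and $H(s,t):=(S(t)-S(s))\,S(m-t)$. Among all sequences $-1\leq s_0<0\leq s_1\leq\dots\leq s_m\leq m$, the sum $\sum_{j=1}^mH(s_{j-1},s_j)$ is maximized by $s_j=u+j-1$, for every $u\in(0,1)$.
\end{lem}

\begin{proof}
Let
\[
G(s):=\int_{[0,s]}S(m-1-r)\,\dd S(r),
\]
where $\dd S$ includes its atom at $0$. The function $G$ is non-decreasing, vanishes for $s<0$, and is constant on $[m-1,\infty)$. For $t\in[0,m]$,
\[
H(s,t)+G(s)=S(t)S(m-t)+\int_{[0,s]}\big[S(m-1-r)-S(m-t)\big]\dd S(r).
\]
The integrand is non-negative for $r\leq t-1$ and non-positive for $r>t-1$. The right side is therefore largest at $s=t-1$. Thus
\begin{equation}\label{calibrate}
H(s,t)\leq K(t)+G(t)-G(s),
\end{equation}
with equality at $s=t-1$, where
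\[
K(t):=S(t)S(m-t)-G(t)+\int_{[0,t-1]}\big[S(m-1-r)-S(m-t)\big]\dd S(r).
\]
The function $K$ is continuous on $[0,m]$. In particular, it has no jump at $t=1$, since the integrand then vanishes at the atom. At non-integer $t\in(0,m)$,
\begin{align*}
K'(t)&=S'(t)\big[S(m-t)-S(m-t-1)\big]-S'(m-t)\big[S(t)-S(t-1)\big]\\
&=cS'(t)S'(m-t)-cS'(m-t)S'(t)=0.
\end{align*}
So $K$ is constant. Summing \eqref{calibrate} gives
\[
\sum_{j=1}^mH(s_{j-1},s_j)\leq mK(0)+G(s_m)\leq mK(0)+G(m-1).
\]
For $s_j=u+j-1$ we have $s_{j-1}=s_j-1$ and $s_m>m-1$, so both inequalities are equalities.
\end{proof}

\begin{thm}\label{thm:round}
The maximum of $\Lambda_k(\nu)-c\int y\,\nu(\dd y)$ over probability measures on $[\lb,\ub]$ is $\kappa$. This value is approached by finitely supported measures that charge both $\lb$ and $\ub$.
\end{thm}

\begin{proof}
Integrating Lemma \ref{lem:average} against $\nu$ gives the upper bound $\kappa$.

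Let $\xi$ take values in $[0,m]$, with $\mathrm P(\xi\geq s)=S(m-s)/S(m)$ for $s\in[0,m]$. Let $\nu^*$ be the law of $y(\xi)$. It is supported on $[\lb,y(0)]$ and has an atom at $\lb$. We claim that every $L_u$ attains $\Lambda_k(\nu^*)$.

If $m=0$, there is only one menu. Let $m\geq1$. Moving the points of a menu that lie in $(y(0),\ub)$ down to $y(0)$ does not increase $\int\lceil y\rceil_L\nu^*(\dd y)$, and neither does adding points. It suffices, then, to consider $L=\{y(s_0),\dots,y(s_m)\}$ with $(s_j)$ as in Lemma \ref{lem:field}. For such a menu,
\[
\lceil y(\xi)\rceil_L=\ub-a\sum_{j=1}^m\big(S(s_j)-S(s_{j-1})\big)\mathbf 1_{\{\xi\geq s_j\}}.
\]
Its expectation is $\ub-aS(m)^{-1}\sum_jH(s_{j-1},s_j)$, so Lemma \ref{lem:field} proves the claim. Averaging over $u$ and using the equality case of Lemma \ref{lem:average}, we obtain
\[
\Lambda_k(\nu^*)=c\int y\,\nu^*(\dd y)+\kappa.
\]

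For the last assertion, round $\nu^*$ upwards to a finite grid of mesh at most $\varepsilon<1$ that contains both endpoints. Then move a fraction $\varepsilon$ of every atom to $\ub$. These operations do not decrease $\Lambda_k$, because $\lceil y\rceil_L$ is non-decreasing in $y$. They increase the mean by at most $\varepsilon(1+\ub-\lb)$.
\end{proof}

\section{Sharp Loss of Double Barrier Strategies with $k$ Levels}\label{sec:loss}

We now return to the dividend problem. Let $\Delta:=\mathrm{diag}(\delta_i)$ and introduce the discounted occupation weights
\[
w_i:=\E\int_0^\infty e^{-A_t}\mathbf 1_{\{Y_t=i\}}\dd A_t,\qquad\text{that is,}\qquad w=\pi(\Delta-Q)^{-1}\Delta.
\]
They sum to one. By Proposition \ref{prop:known}(c), the function $h_i$ is non-decreasing and at most $\delta_i$. By \eqref{root}, it is positive on $[b_i^*,\infty)$. Hence
\[
\Theta_i(y):=\int_{b_i^*}^{y\vee b_i^*}h_i(r)\dd r
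\]
is non-decreasing and satisfies $0\leq\Theta_i(y)\leq\delta_i(y-b_i^*)^+$.

\begin{lem}\label{lem:loss}
If $b_i^*\leq b_i<\infty$ for all $i$, then
\begin{equation}\label{loss}
V-V_{\bb}=\E\int_0^\infty e^{-A_t}\,\Theta_{Y_t}(U^{\bb}_t)\,\dd t\leq\sum_iw_i(b_i-b_i^*).
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{formula} with barrier $b_i$ and the Lipschitz payoff $\widetilde\omega_i:=\omega_i+\Theta_i/\lambda_i$. The corresponding function $h$ is $h_i\mathbf 1_{[0,b_i^*)}$ almost everywhere. By \eqref{root}, the last bracket in \eqref{formula} vanishes, and therefore
\[
v^{\widetilde\omega_i}_{i,b_i}(x)=v^{\omega_i}_{i,b_i^*}(x)=V(x,i),\qquad x\geq0.
\]
Subtract the identity in Proposition \ref{prop:known}(b). The bounded function $d(x,i):=V(x,i)-V_{\bb}(x,i)$ then satisfies
\begin{equation}\label{linear}
d(x,i)=\E^{i,b_i}_x\int_0^\infty e^{-q_it}\Big[\Theta_i(U_t)+\sum_{j\neq i}\lambda_{ij}\,d\big((U_t+J_{ij})^+,j\big)\Big]\dd t,
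\end{equation}
with $J_{ij}$ independent of $U$. The expectation in \eqref{loss} is a bounded function of the initial state. By the Markov property at the first switch, it also solves \eqref{linear}. Since $\max_i\lambda_i/q_i<1$, this equation has only one bounded solution. Averaging over $\pi$ proves the equality in \eqref{loss}. The inequality follows from $U^{\bb}_t\leq b_{Y_t}$ and the bound on $\Theta_i$.
\end{proof}

The next lemma compares the optimal barriers with the optimal cost. For a single L\'evy process started at its optimal barrier, the corresponding statement is an equality, as can be read from the value function in \citet{BKY13}.

\begin{lem}\label{lem:mean}
In every model, $\sum_iw_ib_i^*\leq N-V$.
\end{lem}

\begin{proof}
Let $\mu_i:=\E X_1^i+\sum_{j\neq i}\lambda_{ij}\E J_{ij}$, so that $N=x+\pi(\Delta-Q)^{-1}\mu$. Put $g_j:=V(b_j^*,j)-b_j^*$. The slope of $V(\cdot,j)$ is at least one and equals one above $b_j^*$. Hence $V(y,j)\leq y+g_j$ for all real $y$. Evaluating \eqref{formula} at $x=b=b_i^*$ gives
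\[
q_i(b_i^*+g_i)=\E X_1^i+\lambda_i\omega_i(b_i^*)\leq\mu_i+\lambda_ib_i^*+\sum_{j\neq i}\lambda_{ij}g_j.
\]
In vector form, $\Delta\bb^*+(\Delta-Q)g\leq\mu$. Multiplying by the non-negative row vector $\pi(\Delta-Q)^{-1}$ yields $\sum_iw_ib_i^*+\pi g\leq N-x$. The claim follows because $V\leq x+\pi g$.
\end{proof}

We also need to divide the gain $V-V_\infty$ among the regimes. Set
\[
\ell_i:=\E\int_0^\infty e^{-A_t}\,\Theta_i(U^\infty_t)\,\mathbf 1_{\{Y_t=i\}}\dd t\geq0.
\]

\begin{lem}\label{lem:share}
We have $\sum_i\ell_i\leq V-V_\infty$. If $b_i^*\leq b_i<\infty$ for all $i$, then
\[
V-V_{\bb}\leq\sum_{i:\,b_i>b_i^*}\ell_i.
\]
\end{lem}

\begin{proof}
The process $U^{\bb}$ is the reflection of $X-D^{\bb}$ at zero. Thus
\[
U^{\bb}_t=(X_t-D^{\bb}_t)\vee\sup_{s\leq t}\big[X_t-X_s-(D^{\bb}_t-D^{\bb}_s)\big]\leq U^\infty_t.
\]
The second assertion now follows from \eqref{loss}, since $\Theta_i$ is non-decreasing and vanishes on $[0,b_i^*]$.

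For the first assertion, let all components of $\bb$ equal $b\geq\max_ib_i^*$, and put $\tau:=\inf\{t:U^\infty_t>b\}$. No dividend is paid before $\tau$, so the strong Markov property gives
\[
V_{\bb}-V_\infty=\E\big[e^{-A_\tau}(V_{\bb}-V_\infty)(U^\infty_\tau,Y_\tau);\ \tau<\infty\big].
\]
For $y\geq b$, Lemma \ref{lem:loss} gives $V_{\bb}(y,j)\geq V(y,j)-b\geq V(0,j)$, while $V_\infty(y,j)\leq0$. Since $\tau\uparrow\infty$ as $b\uparrow\infty$, it follows that $\liminf_{b\to\infty}V_{\bb}\geq V_\infty$. Also, \eqref{loss} implies
\[
\E\int_0^\tau e^{-A_t}\Theta_{Y_t}(U^\infty_t)\dd t\leq V-V_{\bb}.
\]
Let $b\to\infty$ and use monotone convergence.
\end{proof}

We next construct the Brownian models used in both lower bounds. Let $n\geq2$, let $w$ be a strictly positive probability vector on $\{1,\dots,n\}$, and let $p>1$ and $\alpha_i,\gamma_i>0$. Draw the regime independently from $w$ at time $\zeta_0=0$ and at each point $\zeta_1<\zeta_2<\cdots$ of a Poisson process of rate $p-1$. The resulting chain is irreducible and stationary, and its occupation weights are $w$. Give $X^i$ the drift and variance
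\[
\mu_i:=p\Big(\frac1{\gamma_i}-\frac1{\alpha_i}\Big),\qquad\sigma_i^2:=\frac{2p}{\alpha_i\gamma_i}.
\]
Then $N=\sum_iw_i\mu_i$. Define
\[
r_i(b):=\frac1{\alpha_i}+\frac{1/\alpha_i+1/\gamma_i}{e^{(\alpha_i+\gamma_i)b}-1},\qquad b\in(0,\infty].
\]

\begin{lem}\label{lem:BM}
In this Brownian model, $0\leq-V_\infty\leq\phi p\sum_iw_i/\alpha_i$. For every $\bb\in(0,\infty]^n$,
\begin{align}
N-V_{\bb}&\geq\sum_iw_i\Big[\frac{1-e^{-\gamma_ib_i}}{p\gamma_i}-\frac1{\alpha_i}+(\phi-1)r_i(b_i)\Big],\label{BMlower}\\
N-V_{\bb}&\leq\sum_iw_i\big[b_i+(\phi-1)p\,r_i(b_i)\big].\label{BMupper}
\end{align}
\end{lem}

\begin{proof}
Consider first a single $X^i$ reflected on $[0,b]$ and discounted at rate $p$, and omit the index $i$. As functions of the starting point, the expected discounted dividends $f_D$ and injections $f_R$ solve $\frac12\sigma^2f''+\mu f'=pf$. The boundary conditions are $f_D'(0)=0$, $f_D'(b)=1$, $f_R'(0)=-1$ and $f_R'(b)=0$. The characteristic roots are $\gamma$ and $-\alpha$, so
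\[
f_D(y)=\frac{e^{\gamma y}/\gamma+e^{-\alpha y}/\alpha}{e^{\gamma b}-e^{-\alpha b}},\qquad
f_R(y)=\frac{e^{\alpha(b-y)}/\alpha+e^{-\gamma(b-y)}/\gamma}{e^{\alpha b}-e^{-\gamma b}}.
\]
For $b=\infty$ these become $f_D=0$ and $f_R(y)=e^{-\alpha y}/\alpha$. In either case $f_R$ is non-increasing and $f_R(0)=r(b)$. Starting from zero and using $U=X-D+R$, we get
\begin{align*}
p\,\E\int_0^\infty e^{-pt}U_t\dd t&=\frac\mu p-f_D(0)+f_R(0)\\
&=\frac1\gamma-\Big(\frac1\alpha+\frac1\gamma\Big)\frac{1-e^{-\alpha b}}{e^{\gamma b}-e^{-\alpha b}}
\ \geq\ \frac{1-e^{-\gamma b}}\gamma-\frac1\alpha.
\end{align*}
The last step uses $(1-e^{-\alpha b})/(e^{\gamma b}-e^{-\alpha b})\leq e^{-\gamma b}$.

Now return to the modulated model. Both terms in \eqref{cost} are integrals of non-negative quantities. Restricting them to $[0,\zeta_1)$ freezes the regime and raises the discount rate from $1$ to $p$. This proves \eqref{BMlower}.

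For the upper bounds, the expected discounted injection during $[\zeta_j,\zeta_{j+1})$ is at most $\E[e^{-\zeta_j}]\sum_iw_ir_i(b_i)$, and $\sum_{j\geq0}\E[e^{-\zeta_j}]=p$. Stationarity gives $\E U^{\bb}_t\leq\sum_iw_ib_i$. These estimates prove \eqref{BMupper} and the bound on $V_\infty$.
\end{proof}

Our first choice of parameters shows that Lemmas \ref{lem:loss} and \ref{lem:mean} are asymptotically sharp together, for any prescribed barriers and positive weights. It also shows that no such bound is possible for barriers below the optimal ones.

\begin{prop}\label{prop:profile}
Fix $w$ as above and $\beta\in(0,\infty)^n$. Take $p=1+1/M$, $\alpha_i=M$ and $\gamma_i=e^{-M\beta_i}$, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\bb^M\to\bb\in[0,\infty]^n$ along a subsequence. Along that subsequence, $\liminf(N-V_{\bb^M})\geq\sum_iw_ib_i$. If $b_i<\beta_i$ for some $i$, then $N-V_{\bb^M}\to\infty$.
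\item[(ii)] We have $\bb^*\to\beta$ and $N-V\to\sum_iw_i\beta_i$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $y\mapsto(1-e^{-\gamma_iy})/(p\gamma_i)$ is non-negative and increasing, and it tends to $y$ for each finite $y\geq0$. Moreover, $r_i(y)\geq e^{M\beta_i-(M+1)y}$. Both statements in (i) thus follow from \eqref{BMlower}.

For $\varepsilon>0$ we have $r_i(\beta_i+\varepsilon)\to0$. Hence \eqref{BMupper} gives $\limsup(N-V)\leq\sum_iw_i\beta_i$. Apply (i) to the optimal barriers. Every limit point $\bb$ of $\bb^*$ satisfies $b_i\geq\beta_i$ for all $i$ and $\sum_iw_ib_i\leq\sum_iw_i\beta_i$. The weights are positive, so $\bb=\beta$. One more application of (i) gives the limit of $N-V$.
\end{proof}

These examples have large ratios of drift to variance. The following remark explains why some degeneration is necessary for a loss of order $1/k$.

\begin{rem}
Suppose that $b_i^*\in[\lb,\ub]$ and that $\log W_i$ is $C$-Lipschitz on $[\lb,\ub]$ for all $i$. Let $b_i\in[b_i^*,\ub]$. The $\Theta_i$ term in \eqref{linear} equals $v^{\omega_i}_{i,b_i^*}(x)-v^{\omega_i}_{i,b_i}(x)$, which is non-decreasing in $x$ by \citet[Lemma 3.4]{WYY22}. By \eqref{formula}, its maximum is
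\[
\frac1{q_i}\int_{b_i^*}^{b_i}h_i(y)\Big(1-\frac{W_i(y)}{W_i(b_i)}\Big)\dd y\leq\frac{C\delta_i}{2q_i}(b_i-b_i^*)^2.
\]
Take suprema over $x$ in \eqref{linear} and use $\pi(\Delta-Q)^{-1}\geq0$ as in Lemma \ref{lem:mean}. This gives $V-V_{\bb}\leq\frac C2\sum_iw_i(b_i-b_i^*)^2$. Equally spaced levels then yield $V-V^{[k]}\leq C(\ub-\lb)^2/(2k^2)$. Theorem \ref{thm:range} shows that this second-order rate does not hold uniformly over $\mathcal M$.
\end{rem}

We are now in a position to prove the main theorems.

\begin{proof}[Proof of Theorem \ref{thm:range}]
Take a model in $\mathcal M$ and a menu $L$, and set $b_i:=\lceil b_i^*\rceil_L$. Since $c\geq1$, Lemmas \ref{lem:loss} and \ref{lem:mean} give
\[
(N-V^{[k]})-c(N-V)\leq(V-V_{\bb})-(c-1)(N-V)\leq\sum_iw_i\big(\lceil b_i^*\rceil_L-cb_i^*\big).
\]
Minimize over $L$ and apply Theorem \ref{thm:round} to the measure with mass $w_i$ at $b_i^*$. This proves the upper bound in \eqref{main}.

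For the lower bound, let $\varepsilon>0$ and $\lb<\lb'<\ub'<\ub$. Apply Section \ref{sec:aux} on $[\lb',\ub']$, and write $\kappa'$ for its constant. Theorem \ref{thm:round} provides a measure $\nu$ with positive masses $w_i$ at points $\lb'=\beta_1<\dots<\beta_n=\ub'$, such that
\[
\Lambda_k(\nu)-c\sum_iw_i\beta_i\geq\kappa'-\varepsilon.
\]
Use the models of Proposition \ref{prop:profile} with these $w$ and $\beta$. By part (ii), they belong to $\mathcal M$ for large $M$.

Choose $\bb^M$ with at most $k$ values and $V_{\bb^M}\geq V^{[k]}-1/M$. Pass to a subsequence along which $\bb^M\to\bb\in[0,\infty]^n$. The limit also has at most $k$ values. The costs $N-V_{\bb^M}$ are bounded, by the upper bound just proved. Proposition \ref{prop:profile}(i) therefore forces $b_i\geq\beta_i$ for all $i$. It follows that $L:=\{b_i\wedge\ub':1\leq i\leq n\}$ is a menu, and $b_i\geq\lceil\beta_i\rceil_L$. Along the subsequence,
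\[
\liminf\big\{(N-V^{[k]})-c(N-V)\big\}\geq\sum_iw_i(b_i-c\beta_i)\geq\kappa'-\varepsilon.
\]
Let $\varepsilon\downarrow0$, $\lb'\downarrow\lb$ and $\ub'\uparrow\ub$. This proves \eqref{main}, using only Brownian models for the lower bound.

The case $c=1$ is the first identity in \eqref{two}. For the second, \eqref{S} and \eqref{ruin} show that $\Psi_c(k-1)$ is continuous in $c>1$ and tends to one as $c\downarrow1$. It is also at most $\Psi_c(0)=1/c$. So the equation $\Psi_c(k-1)=\lb/\ub$ has a root $c>1$. At any such root, the right side of \eqref{main} is zero. Since $N-V\geq\lb>0$ on $\mathcal M$ by Lemma \ref{lem:mean}, the supremum of the cost ratio equals $c$, both over $\mathcal M$ and over its Brownian members. This also proves that the root is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
Let $i_0$ be a regime with the largest optimal barrier. Among the other $n-1$ regimes, let $I$ consist of $n-k$ with the smallest values of $\ell_i$. Put $b_i:=b^*_{i_0}$ for $i\in I$ and $b_i:=b_i^*$ otherwise. This vector has at most $k$ values, and Lemma \ref{lem:share} gives
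\[
V-V_{\bb}\leq\sum_{i\in I}\ell_i\leq\frac{n-k}{n-1}(V-V_\infty).
\]
This proves \eqref{fraction}.

For sharpness, we give $n-1$ regimes equal shares of the value, on widely separated scales. The last regime contributes almost nothing but requires a barrier of its own. For $M\geq2$, set
\[
\eta_i:=\frac1{n-1}\quad(i<n),\qquad\eta_n:=\frac1M,\qquad z_i:=M^{4i}\sum_{j=1}^n\eta_jM^{-4j}.
\]
Apply Lemma \ref{lem:BM} with
\[
w_i=\frac{\eta_i}{z_i},\qquad p=1+\frac1M,\qquad\alpha_i=\frac M{z_i},\qquad\gamma_i=\frac1{z_i}.
\]
The weights sum to one, and the drifts $\mu_i=pz_i(1-1/M)$ are positive. As $M\to\infty$, we have $N\to1$ and $V_\infty\to0$. Taking $b_i=z_i/\sqrt M$ in \eqref{BMupper} shows that $N-V\to0$, so $V\to1$.

For an arbitrary $\bb$, the bound \eqref{BMlower} implies
\begin{equation}\label{scales}
N-V_{\bb}\geq\sum_{i=1}^n\eta_iF(b_i/z_i)-\frac2M,\qquad
F(y):=\frac{1-e^{-y}}p+\frac{\phi-1}{e^{(M+1)y}-1}\geq0.
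\end{equation}
For $y\leq M^{-2}$, the inequality $e^t-1\leq2t$ on $[0,1]$ gives $F(y)\geq(\phi-1)/(4My)$. For $y\geq M$, we have $F(y)\geq(1-e^{-M})/p$. Thus $F(b_i/z_i)\geq1-o(1)$, uniformly for $b_i$ outside the interval $I_i:=[M^{-2}z_i,Mz_i]$. The intervals $I_1,\dots,I_n$ are disjoint and in increasing order.

Suppose now that $\bb$ has at most $k$ values. If $b_n\leq Mz_{n-1}$, then $b_n/z_n\leq M^{-3}$. In this case the $n$th term in \eqref{scales} is at least $(\phi-1)M/4$, which tends to infinity. If $b_n>Mz_{n-1}$, then one of the values of $\bb$ lies in none of $I_1,\dots,I_{n-1}$. The remaining values meet at most $k-1$ of these intervals, so $b_i\notin I_i$ for at least $n-k$ indices $i<n$. In both cases,
\[
N-V_{\bb}\geq\frac{n-k}{n-1}-o(1),
\]
uniformly in $\bb$. Hence $\limsup V^{[k]}\leq(k-1)/(n-1)$, and \eqref{fraction} gives the matching lower limit.
\end{proof}

\end{document}
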